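# Finite-Time Stationarity for Bi-level Optimization with a Non-Lipschitz Lower-Level Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a sparse model leads to bi-level problems whose lower level is nonconvex and non-Lipschitz. Smoothing methods for these problems have only asymptotic guarantees, and these concern a relaxation in which the lower level is merely stationary. We give a method with a finite-time guarantee for the original problem. Without a constraint qualification, it reaches an $\epsilon$-stationary point of Fritz John type in $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-2}\log(1/\epsilon))$ lower-level solves. For almost every instance, its output is within $O(\epsilon)$ of a feasible point at which no feasible direction has slope below $-O(\epsilon)$. A variant that never solves the lower level handles the usual relaxation in $O(\epsilon^{-2})$ iterations.

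## 1 Introduction

Bi-level optimization selects hyperparameters by minimizing a validation loss over the solutions of a training problem. If the training problem contains a penalty such as $\|w\|_p^p$ with $0<p<1$, it is neither convex nor Lipschitz, and its solution can jump as the hyperparameters vary.

The standard approach smooths the penalty and replaces the training problem by its first-order condition. Okuno et al. (2021) analyzed this approach for $\ell_p$ under the linear independence constraint qualification (LICQ). Alcantara et al. (2021) covered more penalties under the weaker Mangasarian–Fromovitz condition (MFCQ). The paper *Efficient Method for Bi-level Optimization with Non-smooth Lower-Level Problem*, cited here as SPNBO after its algorithm, allows penalties composed with linear maps. Its main result, Theorem 3, states that limit points satisfy stationarity conditions for the first-order relaxation.

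Two gaps remain. First, these results do not bound the total work. The rate in SPNBO applies to one smoothed subproblem, and the finite-time results of Liu et al. (2024) and Alcantara et al. (2026) require weak convexity. Second, the relaxation is a different problem, and its conditions can fail at the true solution (Section 5). Theorem 4 of SPNBO connects the two problems under strong convexity. This excludes non-Lipschitz lower levels, since a finite convex function is locally Lipschitz.

Table 1: Guarantees for nonconvex lower levels. The oracles differ; see Remark 3.

| Method | Lower level | Problem addressed | Guarantee |
|---|---|---|---|
| Okuno et al. (2021) | $\ell_p$ | Relaxation | Asymptotic, LICQ |
| Alcantara et al. (2021) | Separable non-Lipschitz penalty | Relaxation | Asymptotic, MFCQ |
| SPNBO | Composite non-Lipschitz | Relaxation | Asymptotic |
| Liu et al. (2024) | Weakly convex | Penalized Moreau gap | $O(\epsilon^{-4})$ |
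| Alcantara et al. (2026) | Smooth | Relaxed Moreau gap | $\tilde O(\epsilon^{-3})$, with a qualification |
| This paper, solver-free | Composite non-Lipschitz | Relaxation | $O(\epsilon^{-2})$ iterations |
| This paper, full | Composite non-Lipschitz | Original problem | $\tilde O(\epsilon^{-2})$ solves |

To close both gaps, we divide the lower-level optimality gap by a squared distance. The usual value-function constraint is degenerate at every feasible point (Ye & Zhu, 1995), and the division removes this automatic degeneracy. The quotient also has uniformly smooth lower models, even though the lower level is not Lipschitz.

Several ingredients come from earlier work. The quotient is a second-order difference quotient (Rockafellar & Wets, 1998). The short steps follow Cartis et al. (2014). Cuts from lower-level solutions go back to Blankenship & Falk (1976) and appear in the global method of Mitsos et al. (2008). Multipliers for tied solutions are due to Mirrlees (1999); see also Ye & Zhu (2010), Ma et al. (2021) for second-order constraints, and arXiv:2612.50552 for cardinality constraints. Ke et al. (2022) proved generic partial calmness for one upper-level variable.

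**Contributions.**

1. We replace the asymptotic guarantee of SPNBO by an $O(\epsilon^{-2})$ bound on the whole run, with no constraint qualification and no rank condition on the linear maps (Theorem 1).
2. With a lower-level solver, the limit points are feasible for the original problem and satisfy conditions necessary for it (Theorem 2).
3. We obtain Bouligand stationarity for the original problem at the same rate on almost every instance. On every instance, we obtain it in $O(\epsilon^{-3})$ iterations if lower-level perturbations of size $O(\epsilon)$ are allowed (Theorem 3 and Proposition 1).

## 2 Preliminaries

### 2.1 Formulation of the non-Lipschitz bi-level problem

Let $\Lambda\subset\mathbb R^m$ be a compact polytope with nonempty interior. All points $x=(w,\lambda)$ lie in $\mathbb R^d\times\Lambda$. We consider

$$\min_{w,\lambda} f(w,\lambda)\quad\text{s.t.}\quad w\in \mathrm{Sol}(\lambda):=\arg\min_z G(z,\lambda),\tag{1}$$

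where

$$G(w,\lambda)=g(w,\lambda)+\exp(\lambda_1)\varphi(h(w)),\qquad h(w)=\big(h_i(D_i^Tw)\big)_{i=1}^n .$$

The matrices $D_i$ are arbitrary, $f$ is $C^2$, and $g,\varphi$ are $C^4$. Each $h_i$ is continuous, and is $C^4$ outside a finite, possibly empty, set $\Sigma_i$.

Following Bian & Chen (2017) and SPNBO, define the *pattern* of $w$ and its subspace by

$$I(w)=\{(i,\zeta):\zeta\in\Sigma_i,\ D_i^Tw=\zeta\},\qquad \mathcal V_w=\{v:D_i^Tv=0\ \text{ for all }(i,\zeta)\in I(w)\}.$$

The points with the same pattern as $w$ form its *stratum*. This is a relatively open subset of $w+\mathcal V_w$, along which $G$ is $C^4$.

Let $c(x)\in\mathcal V_w$ and $H(x)$ be the gradient and Hessian of $G(\cdot,\lambda)$ along the stratum. Derivatives in $x$, including $\nabla f$ and the Jacobian $c'$, are taken along $\mathcal V_w\times\mathbb R^m$. We write $N\le d+m$ for the dimension of that space. The admissible steps are

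$$S_x(\delta)=\{s\in\mathcal V_w\times\mathbb R^m:\ \|s\|\le\delta,\ x+s\in\mathbb R^d\times\Lambda\}.$$

### 2.2 Examples of lower-level problems

For $0<p<1$, the analysis covers the following penalties.

1. The $\ell_p$ penalty and the overlapping group penalty $\sum_i\|D_i^Tw\|^p$.
2. Total variation $\sum_{(i,j)}|w_i-w_j|^p$ on any graph.
3. The OSCAR analogue $\sum_i|w_i|^p+\sum_{i<j}(|w_i+w_j|^p+|w_i-w_j|^p)$.

Smooth nonconvex lower levels are included by taking every $\Sigma_i$ empty. Lipschitz kinks, such as $p=1$, are not covered. They also fall outside the formal hypothesis of SPNBO that $h_i$ is twice differentiable wherever it is Lipschitz.

## 3 Proposed Method

### 3.1 Normalized gap

For $z\ne w$, define

$$Q(x,z)=\frac{G(w,\lambda)+\langle c(x),z-w\rangle-G(z,\lambda)}{\|z-w\|^2},\qquad \mathcal R(x)=\max\Big\{\|c(x)\|,\ \sup_{z\ne w}Q(x,z)\Big\}.$$

Put $\mathcal F_\eta=\{x:\mathcal R(x)\le\eta\}$. Then $\mathcal F:=\mathcal F_0$ is exactly the feasible set of (1). Moreover, $\sup_zQ(x,z)\le\eta$ holds if and only if $w$ solves

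$$\min_z\ G(z,\lambda)-\langle c(x),z\rangle+\eta\|z-w\|^2.\tag{2}$$

A point of $\mathcal F_\eta$ therefore solves exactly a lower-level problem perturbed by terms with coefficients of size at most $\eta$. A *lower-level solve* returns a global minimizer of (2).

Lemma 2 below supplies constants $r,L$ and a ball $B$. A *cut at $x$* is a function of $y=(w',\lambda')\in x+S_x(r)$ of one of two types:

$$\text{far:}\quad q(y)=Q(y,z),\qquad z\in B,\ \|z-w\|\ge2r;$$

$$\text{near:}\quad q(y)=-\int_0^1(1-\tau)\,v^TH(w'+\tau\ell v,\lambda')\,v\,d\tau,\qquad v\in\mathcal V_w,\ \|v\|=1,\ \ell\in[0,3r].$$

For $\ell>0$, Taylor's formula shows that a near cut equals $Q(y,w'+\ell v)$. Its comparison point moves with $w'$, which keeps its derivatives bounded as $\ell\to0$.

### 3.2 Cutting-plane method

At $x_t$, given a finite set $\mathcal C$ of cuts, we use the convex model

$$M(s)=\max\Big\{\theta\langle\nabla f,s\rangle,\ \ \|c+c's\|-\eta_{t+1},\ \ \max_{q\in\mathcal C}\big(q+\langle\nabla q,s\rangle\big)-\eta_{t+1}\Big\},$$

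with all functions evaluated at $x_t$.

**Algorithm 1.** The inputs are $\delta\in(0,r]$, $\theta\in(0,1]$, tolerances $0<\eta_0\le\eta_1\le\cdots$, and $x_0\in\mathcal F_{\eta_0}$. Set $a=L\delta^2/2$. For $t=0,1,\dots$:

1. Set $\mathcal C=\emptyset$.
2. If $\min_{S_{x_t}(\delta)}M>-3a$, return $x_t$.
3. Let $s$ be the centroid of $P=\{s\in S_{x_t}(\delta):M(s)\le-2a\}$. Put $y=(w',\lambda')=x_t+s$.
4. Solve (2) at $y$ with $\eta=\eta_{t+1}$, obtaining $z$. If $w'$ is also a minimizer, set $x_{t+1}=y$ and start the next iteration.
5. Otherwise add a cut to $\mathcal C$ and go to step 2. Use the far cut for $z$ if $\|z-w'\|>3r$, and the near cut with $\ell v=z-w'$ if not.

Step 3 is the classical center-of-gravity rule. One may instead always take the least-norm point of $P$, which is a second-order cone program.

The **solver-free variant** accepts every $y$ without solving (2). For this variant we redefine $\mathcal R=\|c\|$, so that $\mathcal F=\{c=0\}$ is the relaxation studied in SPNBO. All results below hold for it after deleting the cuts and the multipliers $Z$ and $\nu_j$, $j\ge1$.

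## 4 Theoretical Analysis

Proofs are in the appendix. We make two assumptions.

**Assumption 1.** Every $\partial_i\varphi$ is positive on the range of $h$. For each $\zeta\in\Sigma_i$, we have $\langle\nabla h_i(\zeta+t),t\rangle/\|t\|\to+\infty$ as $t\to0$.

**Assumption 2.** For each $b\in\mathbb R$, the sets $\{G\le b\}$ and $\{f\le b,\ \|c\|\le1\}$ are bounded.

Both hold for the penalties of Section 2.2 if, for example, $g$ is uniformly strongly convex in $w$. They also hold if $f$ and $G$ are coercive.

Fix an upper bound $\bar f$ on $f$ at all starting points considered, and put

$$K=\{f\le\bar f+1,\ \|c\|\le1\},\qquad \Delta=\bar f-\inf_Kf.$$

One solution of the unperturbed lower level gives a start for the full method. For the solver-free variant, $O(\eta_0^{-2})$ gradient steps suffice (Appendix F).

The first lemma is a version, for arbitrary $D_i$, of the lower bounds on nonzero entries in Chen et al. (2010).

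**Lemma 1.** *If $x^k\to\bar x$ and $c(x^k)$ is bounded, then $I(w^k)=I(\bar w)$ for all large $k$. Consequently $K$ is compact and $\mathcal R$ is lower semicontinuous.*

**Lemma 2.** *There are $r\in(0,1]$, $L\ge1$ and a closed ball $B$ such that the following hold for every $x\in K$, with $U_x=x+S_x(r)$.*

*(a) The pattern is constant on $U_x$, and $U_x$ contains every point of $K$ within distance $r$ of $x$. The first and second derivatives of $f$, $c$ and all cuts at $x$ are bounded by $L$ on $U_x$.*

*(b) Every cut at $x$ satisfies $q\le\mathcal R$ on $U_x$.*

*(c) Let $y\in U_x\cap K$ and $0<\eta\le1$, with $\|c(y)\|\le\eta<\mathcal R(y)$. Then step 5 turns any minimizer of (2) at $y$ into a cut at $x$ with $q(y)>\eta$.*

**Definition 1.** A point $x\in K$ is *$\epsilon$-stationary* if $\mathcal R(x)\le\epsilon$ and the following holds. There are $\alpha\in\mathcal V_w$, finitely many cuts $q_j$ at $x$, and $\nu_0,\nu_j\ge0$ with $\nu_0+\|\alpha\|+\sum_j\nu_j=1$, such that

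$$\sum_j\nu_jq_j(x)\ge-\epsilon,\qquad \Big\langle\nabla\big[\nu_0f+\langle\alpha,c\rangle+\textstyle\sum_j\nu_jq_j\big](x),\,s\Big\rangle\ge-\epsilon\quad\text{for all }s\in S_x(1).$$

Here and below, sums run over $j\ge1$.

**Theorem 1.** *Let $0<\epsilon\le r$, $\theta=1$, $\delta=\epsilon/(3L)$ and $\eta_t\equiv\eta\in[\epsilon^2,\epsilon]$. Algorithm 1 stops within*

$$1+18L\Delta\,\epsilon^{-2}$$

*iterations. Each iteration uses at most $1+2.2N\ln(12L/\epsilon)$ lower-level solves with the centroid rule, or $1+36L^2\epsilon^{-2}$ with the least-norm rule. The output $x$ is $\epsilon$-stationary, lies in $\mathcal F_\eta$, and satisfies $f(x)\le f(x_0)$.*

We next describe the limit as $\epsilon\to0$. Let $N_\Lambda$ denote the normal cone of $\Lambda$.

**Definition 2.** A point $x^*\in\mathcal F$ is *stationary* if there are finitely many $z_j\in\mathrm{Sol}(\lambda^*)\setminus\{w^*\}$ and multipliers

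$$\nu_0\ge0,\qquad\nu_j\ge0,\qquad\alpha\in\mathcal V_{w^*},\qquad Z\succeq0\text{ on }\mathcal V_{w^*}\text{ with }H(x^*)Z=0,$$

not all zero, such that

$$-\nabla\Big[\nu_0f+\langle\alpha,c\rangle-\langle Z,H\rangle+\sum_j\nu_j\big(G(w,\lambda)-G(z_j,\lambda)\big)\Big](x^*)\in\{0\}\times N_\Lambda(\lambda^*).\tag{3}$$

The problem is *regular* if no point of $\mathcal F$ admits such multipliers with $\nu_0=0$.

The restriction $z_j\ne w^*$ is essential. Without it, every feasible point would satisfy (3).

**Theorem 2.** *As $\epsilon\to0$, the outputs in Theorem 1 have limit points, and every limit point belongs to $\mathcal F$ and is stationary. Every local minimizer of $f$ on $\mathcal F$ is also stationary.*

**Remark 1.** We read conditions (19)–(23) of SPNBO with one fixed multiplier direction $v_1$ and with $v_2\in\mathcal V_{w^*}$. Requiring them for every $v_1$, including $0$, would force the gradient of $f$ to vanish. For interior $\lambda^*$, they then amount to $c(x^*)=0$ and (3) with $\nu_0=1$, $\alpha=-\xi^*v_1$, $Z=0$ and no $z_j$.

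One cannot always take $\nu_0=1$. For $G=w^4/4+\lambda^2w^2/2$, $f=w+\lambda^2$ and $\Lambda=[-1,1]$, no point satisfies (3) with $\nu_0>0$.

The next result does not refer to multipliers or cuts.

**Definition 3.** A point $\tilde x$ of a closed set $X$ is *$\epsilon$-Bouligand stationary on $X$* if

$$f(x')\ge f(\tilde x)-\epsilon\|x'-\tilde x\|-o(\|x'-\tilde x\|)\quad\text{as }x'\to\tilde x\text{ in }X.$$

**Theorem 3.** *In each statement, $C$ is independent of $\epsilon$ and $\theta$.*

*(i) Suppose the problem is regular, and take $\eta=\epsilon^2$ in Theorem 1. For all small $\epsilon$, the output is within $C\epsilon$ of a point that is $C\epsilon$-Bouligand stationary on $\mathcal F$.*

*(ii) Without assuming regularity, let $0<\epsilon\le r$, $0<\theta\le1/(2+4\Delta)$, $\delta=\theta\epsilon/(3L)$ and $\eta_t=\theta+4at$. Algorithm 1 stops within $1+18L\Delta/(\theta\epsilon^2)$ iterations. With the centroid rule, each uses at most $1+2.2N\ln(4/\delta)$ solves. For some $\eta\le(2+4\Delta)\theta$, the output is within $\delta$ of a point that is $C\epsilon$-Bouligand stationary on $\mathcal F_\eta$.*

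Regularity concerns only the lower level and $\Lambda$, and it is typical.

**Proposition 1.** *(a) Suppose $g$, $\varphi$ and the $h_i$ outside $\Sigma_i$ are $C^\infty$. For almost every $(u,\sigma)\in\mathbb R^d\times(0,\infty)$, adding $\sigma\|w\|^2-\langle u,w\rangle$ to $g$ gives a regular problem.*

*(b) Let $A$ be injective, let $\Omega(\lambda)\succ0$ be $C^\infty$, and let $0<p<1$. For any vectors $d_i$ and almost every response vector $b$, the problem with*

$$G(w,\lambda)=\tfrac12\|Aw-b\|_{\Omega(\lambda)}^2+\exp(\lambda_1)\sum_i|d_i^Tw|^p$$

*is regular.*

**Remark 2.** By (b), Theorem 3(i) applies with probability one to such data re-weighting problems whenever the responses have a density. No perturbation is needed. The exponent $2$ is the one known to be optimal for gradient methods in smooth unconstrained minimization (Carmon et al., 2020).

**Remark 3.** The counts omit the arithmetic in steps 2 and 3, and the constants depend on the instance. The solver-free variant evaluates the whole Jacobian $c'$ once per iteration. SPNBO samples rows of the corresponding Jacobian, and the two Moreau-gap methods in Table 1 use only first-order information.

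The full method also uses third derivatives and exact global solves. Global lower-level minimization is NP-hard in general (Chen et al., 2014), but it is already required to produce a feasible point of (1) with prescribed $\lambda$. The upper-level guarantee is local, and the iterates retain the pattern of $x_0$.

## 5 Example

We report no numerical experiments. The following exact example shows that the earlier conditions can miss the solution. Let $\Lambda=[-\ln2,\ln2]$ and

$$G=\tfrac12(w_1-\tfrac{17}4)^2+\tfrac12(w_2-\tfrac32)^2+e^\lambda\big(|w_1|^{1/2}+|w_2|^{1/2}\big),\qquad f=\tfrac12(w_1-\tfrac{17}4)^2+\tfrac12w_2^2.$$

Lower-level minimizers are nonnegative. With $t=\sqrt{w_2}$, the second coordinate contributes a constant plus

$$\tfrac12t(t-1)^2(t+2)+(e^\lambda-1)t.$$

Hence $w_2\ge1$ for $\lambda<0$, $w_2\in\{0,1\}$ for $\lambda=0$, and $w_2=0$ for $\lambda>0$.

Comparison with $w_1=4$ shows that the optimal $w_1$ exceeds $1$, where its objective is strictly convex. It solves $w_1+e^\lambda/(2\sqrt{w_1})=17/4$. It therefore decreases strictly in $\lambda$ and equals $4$ at $\lambda=0$. The unique solution of (1) is thus $w^*=(4,0)$, $\lambda^*=0$.

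With $z_1=(4,1)$, condition (3) reads

$$-\tfrac14\nu_0+\tfrac{31}{32}\alpha=0,\qquad \tfrac14\alpha-\nu_1=0.$$

It holds with $(\nu_0,\alpha,\nu_1)=(1,\tfrac8{31},\tfrac2{31})$. If $\nu_1=0$, all multipliers vanish. So the solution satisfies neither the conditions of SPNBO nor those of Okuno et al.

## 6 Conclusion

Normalizing the lower-level gap gives an exact reformulation of a non-Lipschitz bi-level problem with uniformly smooth cuts. This yields an $O(\epsilon^{-2})$ iteration bound where earlier guarantees were asymptotic. With a lower-level solver, the bound applies to the original problem. Lipschitz kinks and stochastic oracles are not treated here.

## Appendix

### A. Proofs of Lemmas 1 and 2

**Lemma 1.** Put $I=I(\bar w)$. By continuity, $I(w^k)\subseteq I$ for large $k$. Suppose that $I(w^k)=J\subsetneq I$ along a subsequence.

Let $v^k$ be the projection of $w^k-\bar w$ onto $\mathcal V_{\bar w}^\perp$. For $(i,\zeta)\in I$, put $t_i^k=D_i^Tv^k=D_i^Tw^k-\zeta$. These vectors vanish on $J$, so $v^k\in\mathcal V_{w^k}$. On $I\setminus J$ they are nonzero and tend to zero.

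The map $v\mapsto(D_i^Tv)_{(i,\zeta)\in I}$ is injective on $\mathcal V_{\bar w}^\perp$, so $0<\|v^k\|\le C\sum_i\|t_i^k\|$. Terms not occurring in $I$ are smooth near $\bar w$. Therefore

$$\langle c(x^k),v^k\rangle=O(\|v^k\|)+\exp(\lambda_1^k)\sum_{(i,\zeta)\in I\setminus J}\partial_i\varphi(h(w^k))\,\langle\nabla h_i(\zeta+t_i^k),t_i^k\rangle.$$

By Assumption 1, the right side divided by $\|v^k\|$ tends to $+\infty$. This contradicts the boundedness of $c(x^k)$.

It follows that $c(x^k)\to c(\bar x)$, and that $Q(x^k,z)\to Q(\bar x,z)$ for each $z\ne\bar w$. Together with Assumption 2, this gives the remaining claims. ∎

**Lemma 2.** Let $y=(w',\lambda')\in K$, with $\|c(y)\|\le\eta$ and $0<\eta\le1$. Problem (2) at $y$ has a minimizer $z$, because $G$ is continuous and bounded below. With $\ell=\|z-w'\|$, comparison with $w'$ gives

$$G(z,\lambda')\le G(y)+\eta\ell-\eta\ell^2\le\max_KG+\tfrac14.$$

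All such $z$ therefore lie in one closed ball $B$. Enlarge it so that $K\subseteq B\times\Lambda$. Stationarity of $z$ along its own stratum gives $\|c(z,\lambda')\|\le C_0:=1+2\operatorname{diam}B$.

For each pattern $I$, let

$$W_I=\{w\in B:\ I(w)=I,\ \|c(w,\lambda)\|\le C_0\text{ for some }\lambda\in\Lambda\}.$$

These finitely many disjoint sets are compact by Lemma 1. Choose $r\le1$ so that their mutual distances exceed $3r$, and so that the closed $4r$-neighborhood of each $W_I$, taken in the affine hull of its stratum, lies in that stratum.

(a) The first sentence follows from the choice of $r$. On the products of these neighborhoods with $\Lambda$, the derivatives of $G$ up to order four and of $f$ up to order two are bounded. This handles $f$, $c$ and the near cuts. A far cut has denominator at least $r^2$. Its term $G(z,\lambda')$ is differentiated only in $\lambda'$, and those derivatives are bounded on $B\times\Lambda$.

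(b) Each cut is a value of $Q(y,\cdot)$ or, when $\ell=0$, a limit of such values.

(c) Here $w'$ does not solve (2), so $z\ne w'$ and $Q(y,z)>\eta$. If $\ell>3r$, then $\|z-w\|>2r$ and the far cut is admissible. Otherwise $z$ and $w'$ lie in the same $W_I$, so $z-w'\in\mathcal V_w$ and the near cut is admissible. In both cases $q(y)=Q(y,z)$. ∎

### B. Proof of Theorem 1

We first allow general parameters, assuming that the tolerances used are at most $1$.

**Outer iterations.** Suppose $x_t\in K\cap\mathcal F_{\eta_t}$. Linearization errors on $S_{x_t}(\delta)$ are at most $a$. Every trial point therefore satisfies

$$\theta f(y)\le\theta f(x_t)-a,\qquad\|c(y)\|\le\eta_{t+1}-a.$$

Thus $y\in K$, and an accepted $y$ lies in $\mathcal F_{\eta_{t+1}}$. At most $\theta\Delta/a$ steps are accepted.

**Solves per iteration.** If $s$ is rejected, Lemma 2(c) shows that the new affine piece of $M$ exceeds $-a$ at $s$. This piece is at most $-2a$ on the next set $P$.

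For the centroid rule we use Grünbaum's theorem: a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Each rejection therefore multiplies $\operatorname{vol}P$ by at most $1-1/e$.

Whenever step 3 is reached, some $s^*\in S:=S_{x_t}(\delta)$ has $M(s^*)\le-3a$. Since $M$ is $L$-Lipschitz and $\operatorname{diam}S\le2\delta$,

$$s^*+\tfrac\delta4(S-s^*)\subseteq P.$$

At the $k$th trial, then, $(\delta/4)^N\le(1-1/e)^{k-1}$. This gives $k\le1+2.2N\ln(4/\delta)$.

For the least-norm rule, the sets $P$ are nested, so the projection inequality gives

$$\|s_{k+1}\|^2\ge\|s_k\|^2+\|s_{k+1}-s_k\|^2\ge\|s_k\|^2+(a/L)^2.$$

There are therefore at most $1+4/\delta^2$ trials.

**The certificate.** Let $x=x_t$ be the output and put $\eta=\eta_{t+1}$. Consider $\nu_0,\nu_j\ge0$ and $\alpha\in\mathcal V_w$ with $\beta:=\|\alpha\|+\sum_j\nu_j\le1-\nu_0$. Define

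$$\mathcal L=\nu_0\theta f+\langle\alpha,c\rangle+\sum_j\nu_jq_j,\qquad \gamma=(1-\nu_0)\eta-\langle\alpha,c(x)\rangle-\sum_j\nu_jq_j(x).$$

Then $M(s)$ is the maximum of $\langle\nabla\mathcal L(x),s\rangle-\gamma$ over this compact convex set of multipliers. By the minimax theorem and the stopping test, one choice satisfies

$$\langle\nabla\mathcal L(x),s\rangle-\gamma>-3a\quad\text{for all }s\in S_x(\delta).\tag{4}$$

Taking $s=0$, and using $\mathcal R(x)\le\eta_t$ with Lemma 2(b), gives

$$0\le(1-\nu_0)\eta-\beta\eta_t\le\gamma<3a.\tag{5}$$

Now take the parameters of Theorem 1. Here $a=\epsilon^2/(18L)$ and $\eta_t=\eta\ge6a$, so (5) gives $\nu_0+\beta>1/2$. Also $\sum_j\nu_jq_j(x)\ge-\gamma>-3a$.

For $s\in S_x(1)$, applying (4) to $\delta s$ gives $\langle\nabla\mathcal L(x),s\rangle\ge-3a/\delta=-\epsilon/2$. Dividing the multipliers by $\nu_0+\beta$ yields Definition 1. Substituting $a$ and $\delta$ gives the stated counts. ∎

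### C. Proof of Theorem 2

**Lemma 3.** *Let $x^k\in K$ be $\epsilon_k$-stationary, with $\epsilon_k\to0$, $x^k\to x^*$ and $\nu_0^k\to\nu_0$. Then $x^*$ is stationary with this value of $\nu_0$.*

*Proof.* By Lemma 1, $x^*\in\mathcal F$ and the patterns eventually agree. Carathéodory's theorem, applied to the vectors $(q_j(x^k),\nabla q_j(x^k))$, lets us use at most $N+2$ cuts with the same total weight.

Pass to a subsequence on which the number and types of cuts are fixed and all multipliers and cut parameters converge. The limiting parameters define cuts $q_j$ at $x^*$. Values and gradients of cuts are jointly continuous in the point and the parameters.

In the limit, $\sum_j\nu_jq_j(x^*)\ge0$, while each $q_j(x^*)\le0$. After discarding zero weights, all $q_j(x^*)$ vanish.

If $s\in S_{x^*}(1/2)$, then $x^*+s-x^k\in S_{x^k}(1)$ for large $k$. Passing to the limit in Definition 1 gives

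$$-\nabla\big[\nu_0f+\langle\alpha,c\rangle+\textstyle\sum_j\nu_jq_j\big](x^*)\in\{0\}\times N_\Lambda(\lambda^*).\tag{6}$$

Consider a far cut with point $z_j$, or a near cut with $\ell_j>0$ and $z_j=w^*+\ell_jv_j$. Since $q_j(x^*)=0$ and $c(x^*)=0$, we have $z_j\in\mathrm{Sol}(\lambda^*)\setminus\{w^*\}$. In particular, $c(z_j,\lambda^*)=0$. Let $\Pi$ be the projection onto $\mathcal V_{w^*}$. In both cases, differentiation gives

$$\|z_j-w^*\|^2\,\nabla q_j(x^*)=\nabla\big[G(w,\lambda)-G(z_j,\lambda)+\langle\Pi(z_j-w^*),c\rangle\big](x^*).$$

Divide $\nu_j$ by $\|z_j-w^*\|^2$ and absorb the last term into $\alpha$.

A near cut with $\ell_j=0$ is $-\frac12v_j^THv_j$. It vanishes at $x^*$ and $H(x^*)\succeq0$, so $H(x^*)v_j=0$. Collect these cuts into $Z=\frac12\sum\nu_jv_jv_j^T$.

Now (6) is (3). If any cut remains, then $Z\ne0$ or some $\nu_j>0$. If none remains, then $\nu_0+\|\alpha\|=1$. ∎

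The first assertion of Theorem 2 follows from Lemma 3 and the compactness of $K$.

For the second, let $x^*$ minimize $f$ over the points of $\mathcal F$ within distance $\rho_0$. Apply Theorem 1 to $f+\|\cdot-x^*\|^2$, which also satisfies the assumptions, with $x_0=x^*$ and $\epsilon_k\to0$.

Fix $0<\rho<\rho_0$, and suppose infinitely many runs leave the ball of radius $\rho$ about $x^*$. Their first exit points have a limit point $\bar x$ at distance exactly $\rho$, because the step lengths tend to zero. By Lemma 1, $\bar x\in\mathcal F$. Descent gives $f(\bar x)+\rho^2\le f(x^*)$, a contradiction.

Hence the outputs converge to $x^*$. The added term has zero gradient there, so Lemma 3 gives (3) for $f$. ∎

### D. Proof of Theorem 3

**Lemma 4.** *For a regular problem, there is $C_2$ such that $\operatorname{dist}(x,\mathcal F)\le C_2\eta$ for all small $\eta>0$ and all $x\in\mathcal F_\eta$ with $f(x)\le\bar f$.*

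*Proof.* We claim that some integer $k\ge1$ has the following property. Whenever $0<\eta\le1/k$ and $x\in K\cap\mathcal F_\eta$, some $s\in S_x(k\eta)$ satisfies

$$\|c(x)+c'(x)s\|\le\eta/2,\qquad q(x)+\langle\nabla q(x),s\rangle\le\eta/2\quad\text{for all cuts at }x.\tag{7}$$

Suppose $(x,\eta)$ is a counterexample for $k$. By compactness of $S_x(k\eta)$, finitely many cuts already make (7) infeasible. The minimax theorem gives $\mathcal L=\langle\alpha,c\rangle+\sum_j\nu_jq_j$, with $\nu_j\ge0$ and $\beta=\|\alpha\|+\sum_j\nu_j\le1$, such that

$$\mathcal L(x)+\langle\nabla\mathcal L(x),s\rangle>\eta/2\quad\text{on }S_x(k\eta).$$

Since $\mathcal L(x)\le\beta\eta$ and $\|c(x)\|\le\eta$, we obtain

$$\beta>\tfrac12,\qquad \sum_j\nu_jq_j(x)\ge-\tfrac\eta2,\qquad \langle\nabla\mathcal L(x),s\rangle\ge-\tfrac1{2k}\ \text{ on }S_x(1).$$

After division by $\beta$, the point $x$ is $(1/k)$-stationary with $\nu_0=0$. Counterexamples for every $k$ would therefore contradict regularity, by Lemma 3. This proves the claim.

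Fix such a $k$. Take $\eta$ small enough that $k\eta\le r$, $Lk^2\eta\le1/2$ and $4Lk\eta\le1$. For the step in (7), Taylor's bound makes $\|c\|$ and every cut at most $3\eta/4$ at $y=x+s$. Also $f(y)\le f(x)+Lk\eta$, so $y\in K$. Lemma 2(c) then forces $\mathcal R(y)\le3\eta/4$.

Repeat with tolerances $(3/4)^j\eta$. The total step length is at most $4k\eta$. The total increase of $f$ is at most $1$, so all points stay in $K$. Their limit belongs to $\mathcal F$ by Lemma 1. ∎

**A common estimate.** Use the output $x$, the final tolerance $\eta$ and the multipliers from (4). Let $y=x+s\in K\cap\mathcal F_\eta$ with $\|s\|\le r$. Lemma 2 gives $y\in U_x$ and

$$\nu_0\theta\big(f(y)-f(x)\big)+\gamma\ \ge\ \mathcal L(y)-\mathcal L(x)\ \ge\ \langle\nabla\mathcal L(x),s\rangle-\tfrac L2\|s\|^2.$$

Scaling $s$ in (4) and using $\gamma\ge0$ gives $\langle\nabla\mathcal L(x),s\rangle-\gamma\ge-3a\max\{1,\|s\|/\delta\}$. Hence

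$$\nu_0\theta\big(f(y)-f(x)\big)\ge-2L(\delta^2+\|s\|^2).$$

If $y\in K$ and $\|s\|>r$, then $f(y)-f(x)\ge-\Delta\|s\|^2/r^2$. If $y\in\mathcal F_\eta\setminus K$, then $f(y)>f(x)$. Thus any bound $\nu_0\ge\underline\nu>0$ yields

$$f(y)\ge f(x)-\Gamma\big(\delta^2+\|y-x\|^2\big)\ \text{ on }\mathcal F_\eta,\qquad \Gamma=\theta^{-1}\max\{2L/\underline\nu,\ \Delta/r^2\}.\tag{8}$$

By (8), the function $f+2\Gamma\|\cdot-x\|^2$ has a minimizer $\tilde x$ on any nonempty closed set $X\subseteq\mathcal F_\eta$. Expanding the square shows that $\tilde x$ is $4\Gamma\|\tilde x-x\|$-Bouligand stationary on $X$.

**Part (i).** Regularity, Lemma 3 and compactness of $K$ bound the normalized multiplier $\nu_0/(\nu_0+\beta)$ away from zero for small $\epsilon$. Since $\nu_0+\beta>1/2$, estimate (8) holds with $\Gamma$ independent of $\epsilon$.

Take $X=\mathcal F$. Lemma 4 gives a point of $X$ within $C_2\epsilon^2$ of $x$, so

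$$f(\tilde x)+2\Gamma\|\tilde x-x\|^2\le f(x)+O(\epsilon^2).$$

With (8), this gives $\|\tilde x-x\|=O(\epsilon)$, which proves (i).

**Part (ii).** If $x_t\in K$, the descent estimate gives $t\le\theta\Delta/a$. Hence

$$\eta_{t+1}\le\theta+4\theta\Delta+4a\le(2+4\Delta)\theta\le1.$$

By induction, Appendix B applies throughout the run and gives the stated counts.

Since $\eta-\eta_t=4a$ and $\beta\le1-\nu_0$, inequality (5) gives $4a(1-\nu_0)<3a$. Thus $\nu_0>1/4$.

Take $X=\mathcal F_\eta$, which contains $x$. Comparing $\tilde x$ with $x$ and using (8) gives $\|\tilde x-x\|\le\delta$. Finally, $4\Gamma\delta\le C\epsilon$ because the factors $\theta$ cancel. ∎

### E. Proof of Proposition 1

We use parametric transversality (Guillemin & Pollack, 1974) in the following form. Let $\Psi(\omega;\pi)$ be a $C^\infty$ map from an open subset of a product of manifolds to a Euclidean space. If its full derivative is onto at every zero, then for almost every $\pi$ its derivative in $\omega$ is onto at every zero of $\Psi(\cdot;\pi)$.

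Fix integers $k,l\ge0$, strata for $w,z_1,\dots,z_k$, and a relatively open face of $\Lambda$ for $\lambda$. There are countably many choices. Let $\omega=(w,\lambda,(z_j),(\nu_j),(v_i))$, where $z_j\ne w$, $\nu_j>0$ and $v_i\in\mathcal V_w\setminus\{0\}$. Define

$$\Psi=(c,\psi),\qquad\psi=\sum_{j=1}^k\nu_j\big(G(w,\lambda)-G(z_j,\lambda)\big)-\sum_{i=1}^lv_i^THv_i,$$

omitting $\psi$ when $k=l=0$.

Suppose (3) holds with $\nu_0=0$. Write $Z=\sum_iv_iv_i^T$ with $Hv_i=0$, and drop zero terms. This gives a zero of one of the maps $\Psi$. At this zero, $\langle\alpha,c\rangle+\psi$ has vanishing derivative in every variable:

- in $(w,\lambda)$ by (3), since $N_\Lambda(\lambda)$ is orthogonal to the face;
- in $z_j$ and $\nu_j$, because $z_j$ and $w$ are global minimizers;
- in $v_i$, because $Hv_i=0$.

When $k=l=0$ we have $\alpha\ne0$. In every case, then, $\partial_\omega\Psi$ is not onto. It remains to check the hypothesis of transversality.

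**(a)** Take $\pi=(u,\sigma)$. A variation $\dot u\in\mathcal V_w$ changes $c$ by $-\dot u$. The variation $(\dot u,\dot\sigma)=(2w,1)$ adds $\|\cdot-w\|^2$ to $G$, up to a constant. It leaves $c$ unchanged and changes $\psi$ by

$$-\sum_j\nu_j\|z_j-w\|^2-2\sum_i\|v_i\|^2,$$

which is nonzero whenever $\psi$ is present. Hence the full derivative is onto.

**(b)** Take $\pi=b$. If $k=l=0$, then $\partial_bc=-\Pi A^T\Omega$ is onto, where $\Pi$ projects onto $\mathcal V_w$. For the other cases we need two facts about $w\in\mathrm{Sol}(\lambda)$.

First, $H\succ0$. For coordinate vectors $d_i$ this is due to Hu et al. (2017). Suppose $Hv=0$ with $0\ne v\in\mathcal V_w$, and put $\chi(t)=G(w+tv,\lambda)$. Since $0$ is a minimizer and $\chi''(0)=0$, we have $\chi''''(0)\ge0$. But

$$\chi''''(0)=\exp(\lambda_1)\,p(p-1)(p-2)(p-3)\sum_{d_i^Tw\ne0}|d_i^Tw|^{p-4}(d_i^Tv)^4,$$

and the coefficient is negative. So all $d_i^Tv$ vanish. Then $\chi''(0)=\|Av\|_\Omega^2>0$, a contradiction. Consequently $Z=0$, and only $l=0$ matters.

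Second, $w$ is not a convex combination of other global minimizers. At any minimizer $z$, the derivative of $t\mapsto G(tz,\lambda)$ vanishes at $t=1$. Using this to eliminate the penalty gives

$$G(z,\lambda)=\tfrac12\|Az-b\|_\Omega^2-\tfrac1p\langle Az-b,Az\rangle_\Omega.$$

The right side is strictly concave in $z$ and constant on $\mathrm{Sol}(\lambda)$, which proves the fact.

For $k\ge1$ we may therefore restrict $\Psi$ to the open set where $H$ is invertible and $\sum_j\nu_j(z_j-w)\ne0$. At a zero in this set,

$$\partial_w\Psi=(H,0),\qquad \nabla_b\psi=\Omega A\sum_j\nu_j(z_j-w)\ne0.$$

The full derivative is again onto. ∎

### F. Starting the solver-free variant

Fix $\lambda\in\Lambda$, an initial $w$ and any $r_0>0$. While $\|c\|>\eta_0$, proceed as follows.

If $w+\mathcal V_w$ contains a point with a larger pattern within distance $r_0$, move there. This lowers $\dim\mathcal V_w$, so it happens at most $d$ times. Otherwise take an Armijo backtracking step along $-c$, with initial length $\min\{\|c\|,r_0/2\}$.

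Gradient steps do not increase $G$. By Assumption 2 and induction over the other moves, all iterates lie in a bounded set independent of $\eta_0$.

The gradient steps stay at least $r_0/2$ from the relative boundary of their stratum. They thus remain in fixed compact sets on which $c$ and $H$ are bounded, and each lowers $G$ by at least a constant times $\|c\|^2$. The procedure stops after $O(\eta_0^{-2})$ steps, with $f(x_0)$ bounded independently of $\eta_0$. For $\eta_0=\epsilon$, this preserves the order in Theorem 1. ∎
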